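\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\cnv}{cnv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}

\title{\bf Convexity of Functions via Variational Modulus of Convexity and Connectedness: A Dimension Threshold}
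\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Phat and Rockafellar proved that a closed connected set is convex if its indicator function has nonnegative variational modulus of convexity. Their results for functions need Lipschitz continuity or hypoconvexity. We ask whether connectedness suffices for functions as well: is a lower semicontinuous function with nonnegative modulus convex whenever its subjet, the set of triples (point, subgradient, value), is connected? The answer depends on the dimension. It is yes on the line. In the plane it is yes for semialgebraic and, more generally, definable functions, but no in general. From dimension three on it is no even for a real-valued piecewise quadratic function that is strongly variationally convex everywhere and has a contractible subjet.}

\section{Introduction}

Local convexity often becomes global under a connectedness assumption. The model is the theorem of Tietze \cite{tietze} and Nakajima \cite{nakajima}, by which a closed, connected, locally convex subset of $\R^n$ is convex. For nonsmooth functions, a useful local notion is Rockafellar's variational convexity \cite{r19,varprox}. It localizes in the point, the subgradient and the function value at once, and it is measured by the variational modulus of convexity $\cnv\ph(x|v)$ of \cite{roc24}.

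\medskip
Phat and Rockafellar \cite{PR} recently studied when the condition
\begin{equation}\label{VC}
\cnv\ph(x|v)\ge 0\quad\text{for all }\;(x,v)\in\gph\partial\ph
\end{equation}
forces a lower semicontinuous (l.s.c.) function $\ph$ to be convex. They showed that it does if $\ph$ is locally Lipschitz or hypoconvex \cite[Theorems 3.6 and 3.10]{PR}; other tests for hypoconvex functions appear in \cite{phat}. For the indicator function of a closed set they need no such regularity, only connectedness of the set \cite[Theorem 5.6]{PR}. Their nonconvex functions satisfying \eqref{VC} are $-\sqrt{|x|}$ and $\delta_{\{-1,1\}}$; see \cite[Examples 3.7 and 3.12]{PR}.

\medskip
These two examples fail for the same reason. Variational convexity is a local property on the \emph{subjet}
$$
J_\ph:=\big\{(x,v,\ph(x))\;\big|\;x\in\dom\ph,\ v\in\partial\ph(x)\big\}\subset\R^{2n+1},
$$
a term we take from \cite{DIL}, and in both examples $J_\ph$ has two components. By contrast, the subjet of a convex function is homeomorphic to $\R^n$, and the subjet of $\delta_\Omega$ is connected exactly when $\Omega$ is. This suggests the following question, which we have not found in the literature.
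\begin{quote}
\emph{Is every proper l.s.c.\ function on $\R^n$ that satisfies \eqref{VC} and has a connected subjet convex?}
\end{quote}
The difficulty is that $\ph$ may jump. A path in $J_\ph$ can run into a region where $\ph$ is lower and then has no limit in $J_\ph$. So the subjet need not be closed, and local-to-global arguments based on properness, such as those in \cite{BK}, do not apply.

\medskip
Apart from \cite{PR}, the closest work is that of Khanh, Khoa, Mart\'inez-Legaz and Mordukhovich \cite{KKMM}. They prove that a locally monotone operator on $\R$ with path-connected graph is monotone, and they give a counterexample on $\R^2$ \cite[Theorem 4.4 and Example 5.1]{KKMM}. The graph in that example is a curve in $\R^4$, so the operator is not locally maximal monotone and does not bear on our question. Their theorem on locally maximal monotone operators \cite[Theorem 6.3]{KKMM} assumes a closed graph and global hypomonotonicity.

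\medskip
We answer the question in every dimension.
\begin{itemize}
\item The answer is affirmative for $n=1$. It is also affirmative for $n=2$ when $\ph$ is definable in an o-minimal structure, for instance semialgebraic (Theorem~\ref{thm:positive}). No continuity, hypoconvexity, prox-boundedness or closedness of the subjet is assumed.
\item The answer is negative for $n\ge3$, even for a real-valued piecewise quadratic function that is strongly variationally convex everywhere (Theorem~\ref{thm:house}). Its subjet is contractible, so no condition on the homotopy type of the subjet can replace connectedness.
\item For $n=2$ the definability assumption cannot be removed, even for bounded functions (Theorem~\ref{thm:wild}).
\end{itemize}
The threshold has a topological cause. Under \eqref{VC}, the set where the proximal mapping is multivalued has no free ends. A tame planar set of this kind separates the plane. A surface without free edges need not separate $\R^3$, as Bing's house with two rooms \cite{bing} shows, and this is the idea behind our three-dimensional example.

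\medskip
Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:prox} describes the subjet through proximal mappings. Section~\ref{sec:positive} proves the affirmative results. The two counterexamples occupy Sections~\ref{sec:house} and~\ref{sec:wild}, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminaries from Variational Analysis and O-minimal Geometry}\label{sec:prelim}

Our notation follows \cite{RW}. Functions $\ph\colon\R^n\to\oR:=(-\infty,\infty]$ are proper and l.s.c., with regular subdifferential $\widehat\partial\ph$ and limiting subdifferential $\partial\ph$. For a set $C$ we write $\delta_C$ for its indicator function, $N_C$ for its normal cone, and $\chi_C$ for the function equal to $1$ on $C$ and $0$ elsewhere. We put $a^+:=\max\{a,0\}$. A function $g$ is \emph{$s$-convex} if $g-\frac s2\|\cdot\|^2$ is convex.

We use variational convexity in the equivalent form given by \cite[Theorem 1]{varprox}; see also \cite[Proposition 2.2]{PR}.

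\begin{Definition}[variational convexity and its modulus]
Let $s\in\R$. The function $\ph$ is \emph{variationally $s$-convex} at $\bar x$ for $\bar v\in\partial\ph(\bar x)$ if there are neighborhoods $U$ of $\bar x$ and $\mathcal N$ of $(\bar x,\bar v,\ph(\bar x))$ in $J_\ph$ such that
\begin{equation}\label{ineq}
\ph(y)\ge\ph(x)+\la v,y-x\ra+\frac s2\|y-x\|^2\quad\text{for all }\;y\in U,\ (x,v,\ph(x))\in\mathcal N.
\end{equation}
The supremum of such $s$ is $\cnv\ph(\bar x|\bar v)$. We omit $s$ when $s=0$, and we omit $\bar v$ when the property holds for all $\bar v\in\partial\ph(\bar x)$.
\end{Definition}

Thus \eqref{VC} says that \eqref{ineq} holds near each point of $J_\ph$ for each $s<0$. After shrinking $\mathcal N$, we can add two instances of \eqref{ineq} to get
\begin{equation}\label{mono}
\la v-v',x-x'\ra\ge s\|x-x'\|^2\quad\text{for all }\;(x,v,\ph(x)),\,(x',v',\ph(x'))\in\mathcal N.
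\end{equation}

Our examples are verified through the following notion. A proper l.s.c.\ convex function $g$ is a \emph{convex germ} of $\ph$ at $\bar x\in\dom\ph$ if, for some $\alpha>\ph(\bar x)$, we have $\min\{\ph,\alpha\}=\min\{g,\alpha\}$ near $\bar x$. This equality by itself makes $\ph$ l.s.c.\ at $\bar x$.

\begin{Lemma}[convex germs]\label{lem:germ}
Suppose that $\ph$ has a convex germ $g$ at $\bar x$ and that $g$ is $s$-convex. Then $\partial\ph(\bar x)=\partial g(\bar x)$, and $\ph$ is variationally $s$-convex at $\bar x$.
\end{Lemma}
\begin{proof}
The two epigraphs agree near $(\bar x,\ph(\bar x))$. Hence the two subjets agree near $(\bar x,\bar v,\ph(\bar x))$ for every $\bar v$. For small $U$ and $\mathcal N$, the right-hand side of \eqref{ineq} is at most $g(y)$ by $s$-convexity, and at most $\alpha$ by continuity. It is therefore at most $\ph(y)$.
\end{proof}

For $\lm>0$, the \emph{Moreau envelope} $e_\lm\ph(u)$ and the \emph{proximal mapping} $P_\lm\ph(u)$ are the infimum and the set of minimizers of $\ph+\frac1{2\lm}\|\cdot-u\|^2$. When $\ph$ is bounded below, \cite[Theorem 1.25]{RW} gives the following facts. The envelope is finite and continuous, and it increases to $\ph$ as $\lm\downarrow0$. The sets $P_\lm\ph(u)$ are nonempty and compact. If $u_k\to u$ and $x_k\in P_\lm\ph(u_k)$, then $\{x_k\}$ is bounded and its cluster points lie in $P_\lm\ph(u)$.

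\medskip
\emph{Definable} means definable in a fixed o-minimal expansion of the real field; the reader may substitute ``semialgebraic''. We need three standard theorems from \cite[Chapters 3 and 7--9]{vdD}.
\begin{itemize}
\item \emph{Monotonicity.} A definable function on an interval is $\mathcal C^1$, and is constant or strictly monotone, on each open interval of some finite subdivision.
\item \emph{Triangulation.} A compact definable set is definably homeomorphic to a finite simplicial complex, and a prescribed point can be made a vertex.
\item \emph{Hardt triviality.} If $\mathcal E\subset\R\times\R^m$ is definable, with fibers $\mathcal E_\lm$, then there is $\lm_0>0$ such that $\mathcal E\cap((0,\lm_0)\times\R^m)$ is homeomorphic to $(0,\lm_0)\times\mathcal E_\lm$ for every $\lm\in(0,\lm_0)$.
\end{itemize}

\section{Topology of Subjets via Proximal Mappings}\label{sec:prox}

Throughout this section, $n$ is arbitrary, and $\ph$ \emph{is bounded below and satisfies \eqref{VC}}. For $\lm>0$ define
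$$
K_\lm:=\big\{u\in\R^n\;\big|\;P_\lm\ph(u)\text{ is not a singleton}\big\},\qquad M_\lm(x,v,\alpha):=x+\lm v.
$$
If $x\in P_\lm\ph(u)$, then by Fermat's rule
\begin{equation}\label{lift}
\gamma(u,x):=\Big(x,\frac{u-x}\lm,\ph(x)\Big)\in J_\ph,\quad\text{where }\;\ph(x)=e_\lm\ph(u)-\frac{\|u-x\|^2}{2\lm},
\end{equation}
and $M_\lm(\gamma(u,x))=u$. Taking $s=-1/(2\lm)$ in \eqref{mono} shows that each point of $J_\ph$ has a neighborhood on which
\begin{equation}\label{lip}
\|x-x'\|\le2\,\|(x+\lm v)-(x'+\lm v')\|.
\end{equation}
In particular, $M_\lm$ is locally injective on $J_\ph$.

Our first lemma applies the local smoothness argument of Poliquin and Rockafellar \cite{PoR} to each proximal point separately. Dao and Tam \cite{DT} use a global representation similar to \eqref{select} for minima of finitely many convex functions.

\begin{Lemma}[local structure of proximal mappings]\label{lem:local}
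Let $\lm>0$ and $\bar u\in\R^n$.
\begin{itemize}
\item[\bf(i)] The set $P_\lm\ph(\bar u)=\{x_1,\dots,x_m\}$ is finite. On some open ball around $\bar u$ there are continuous mappings $p_1,\dots,p_m$ with disjoint ranges and $\mathcal C^1$ functions $e_1,\dots,e_m$ such that $p_i(\bar u)=x_i$, $e_i(\bar u)=e_\lm\ph(\bar u)$, $\nabla e_i(u)=(u-p_i(u))/\lm$, and
\begin{equation}\label{select}
P_\lm\ph(u)=\big\{p_i(u)\;\big|\;e_i(u)=\min\nolimits_j e_j(u)\big\}.
\end{equation}
\item[\bf(ii)] The set $K_\lm$ is closed and nowhere dense. If $\bar u\in K_\lm$, then $S\setminus K_\lm$ is disconnected for every sufficiently small sphere $S$ centered at $\bar u$.
\end{itemize}
\end{Lemma}
\begin{proof}
By \eqref{lift}, the set $\{\gamma(\bar u,x)\mid x\in P_\lm\ph(\bar u)\}$ is compact. The locally injective mapping $M_\lm$ is constant on it, so it is finite.

Choose disjoint closed balls $C_i$ centered at the points $x_i$, and put $\ph_i:=\ph+\delta_{C_i}$ and $e_i:=e_\lm\ph_i$. Then $P_\lm\ph_i(\bar u)=\{x_i\}$. If $u\to\bar u$ and $x\in P_\lm\ph_i(u)$, then $x\to x_i$, and $\ph(x)\to\ph(x_i)$ by the continuity of $e_i$. Hence, for $u$ near $\bar u$, the point $x$ is interior to $C_i$, and $(x,(u-x)/\lm,\ph(x))$ lies in a neighborhood of $\gamma(\bar u,x_i)$ in $J_\ph$ on which \eqref{lip} holds. So $P_\lm\ph_i(u)$ is a single point $p_i(u)$, and $p_i$ is Lipschitz. The inequality
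$$
e_i(u')-e_i(u)\le\frac{\|u'-p_i(u)\|^2-\|u-p_i(u)\|^2}{2\lm}
$$
and its counterpart with $u$ and $u'$ exchanged give the formula for $\nabla e_i$. Since $P_\lm\ph(u)\subset\bigcup_iC_i$ for $u$ near $\bar u$, we obtain \eqref{select}. This proves {\bf(i)}.

The case $m=1$ shows that $K_\lm$ is closed. Near $\bar u$, the set $K_\lm$ lies in the union of the sets $\{e_i=e_j\}$, $i\ne j$. These are nowhere dense because $\nabla e_i\ne\nabla e_j$.

Now let $m\ge2$, and choose a unit vector $d$ for which the numbers $\la d,x_i\ra$ are distinct. We have
$$
e_i(\bar u+rd)=e_\lm\ph(\bar u)+\frac r\lm\la d,\bar u-x_i\ra+o(r).
$$
For small $r>0$, the minimum in \eqref{select} is therefore attained at $\bar u+rd$ only by the index maximizing $\la d,x_i\ra$, and at $\bar u-rd$ only by the index minimizing it. Off $K_\lm$, the index attaining the minimum in \eqref{select} is unique and locally constant. So $\bar u\pm rd$ lie in different components of $S\setminus K_\lm$, where $S$ has radius $r$.
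\end{proof}

We next exhaust the subjet by the sets
$$
J^\lm:=\big\{(x,v,\ph(x))\;\big|\;P_\lm\ph(x+\lm v)=\{x\}\big\}\subset J_\ph.
$$

\begin{Proposition}[proximal exhaustion of the subjet]\label{prop:exhaust}
The following assertions hold.
\begin{itemize}
\item[\bf(i)] $J^\lm$ is open in $J_\ph$, and $M_\lm$ maps it homeomorphically onto $\R^n\setminus K_\lm$.
\item[\bf(ii)] The sets $J^\lm$ increase to $J_\ph$ as $\lm\downarrow0$. Hence $J_\ph$ is a topological $n$-manifold, and each of its compact subsets lies in some $J^\lm$.
\item[\bf(iii)] If $K_\lm=\emptyset$ for all small $\lm>0$, then $\ph$ is convex.
\end{itemize}
\end{Proposition}
\begin{proof}
The inverse of $M_\lm|_{J^\lm}$ is $u\mapsto\gamma(u,P_\lm\ph(u))$. It is continuous on the open set $\R^n\setminus K_\lm$ by \eqref{lift} and Lemma~\ref{lem:local}. Let $\bar\gamma\in J^\lm$, and let $\mathcal N$ be a neighborhood of $\bar\gamma$ on which $M_\lm$ is injective. If $\gamma\in J_\ph$ is close to $\bar\gamma$, then $M_\lm(\gamma)$ has a preimage in $J^\lm\cap\mathcal N$, and this preimage must be $\gamma$. This proves {\bf(i)}.

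A point $(x,v,\ph(x))$ of $J_\ph$ belongs to $J^\lm$ exactly when
$$
\ph(y)>\ph(x)+\la v,y-x\ra-\frac1{2\lm}\|y-x\|^2\quad\text{for all }\;y\ne x.
$$
This condition weakens as $\lm$ decreases. By \eqref{ineq} with $s=-1$, it holds for all $\lm<1$ and all $y\ne x$ in a fixed ball around $x$. Since $\ph$ is bounded below, it holds outside that ball for small $\lm$. This proves {\bf(ii)}.

If $K_\lm=\emptyset$, then $e_\lm\ph$ is $\mathcal C^1$. Fix $s<0$ and $\bar u$. For $u,u'$ near $\bar u$, let $x,x'$ be their proximal points and $v,v'$ the gradients of $e_\lm\ph$ at $u,u'$. By {\bf(i)}, \eqref{mono} and \eqref{lip},
$$
\la v-v',u-u'\ra\ge\la v-v',x-x'\ra\ge s\|x-x'\|^2\ge4s\|u-u'\|^2.
$$
Thus $e_\lm\ph-2s\|\cdot\|^2$ is locally convex on $\R^n$, and hence convex. Letting $s\uparrow0$ and then $\lm\downarrow0$ gives {\bf(iii)}.
\end{proof}

For definable functions the exhaustion stabilizes up to homotopy.

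\begin{Proposition}[homotopy type of definable subjets]\label{prop:homotopy}
If $\ph$ is definable, then $J_\ph$ is homotopy equivalent to $\R^n\setminus K_\lm$ for all small $\lm>0$.
\end{Proposition}
\begin{proof}
By Hardt triviality there is $\lm_0>0$ such that $\mathcal E:=\{(\mu,\gamma)\mid0<\mu<\lm_0,\ \gamma\in J^\mu\}$ is homeomorphic to $(0,\lm_0)\times J^\lm$ for each $\lm\in(0,\lm_0)$. Both $\mathcal E$ and $J_\ph$ are manifolds. By Whitehead's theorem and Proposition~\ref{prop:exhaust}(i), it suffices to show that the projection $\mathcal E\to J_\ph$ is a weak homotopy equivalence.

Let $h$ be a continuous mapping of a closed ball into $J_\ph$, and let $(\mu(\cdot),h(\cdot))$ be a lift of $h$ to $\mathcal E$ over the boundary sphere. We must extend the lift after a homotopy of $h$ relative to the boundary. We may therefore assume that $h$ is constant along radii in a collar of the boundary. By Proposition~\ref{prop:exhaust}(ii), there is $\bar\mu\in(0,\lm_0)$ such that $\bar\mu\le\mu(\cdot)$ and the image of $h$ lies in $J^{\bar\mu}$. Extend $\mu$ so that it decreases linearly to $\bar\mu$ across the collar and equals $\bar\mu$ inside. Since $J^\mu$ grows as $\mu$ decreases, this is the required lift.
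\end{proof}

\section{Convexity of Functions on the Line and in the Plane}\label{sec:positive}

We begin by removing the assumption that $\ph$ is bounded below.

\begin{Lemma}[reduction to functions bounded below]\label{lem:reduce}
Let $\ph$ satisfy \eqref{VC}. There is a convex $\mathcal C^1$ function $\theta\colon\R^n\to\R$, definable if $\ph$ is, such that for every $\varepsilon>0$ the function $\ph+\varepsilon\theta$ is bounded below, satisfies \eqref{VC}, and has a subjet homeomorphic to $J_\ph$.
\end{Lemma}
\begin{proof}
For $t\ge0$ put $m(t):=(-\inf_{\|x\|\le t}\ph(x))^+$ and $\mu(t):=t^2+t\,m(t)$. Both functions are finite and nondecreasing. We look for a convex $\mathcal C^1$ function $\omega$ on $[0,\infty)$ with $\omega'(0)=0$ and $\omega(t)\ge\mu(t)/2$ for large $t$.

In general, take a primitive, vanishing at $0$, of a continuous nondecreasing function that vanishes at $0$ and is at least $\mu(t+1)$ for $t\ge1$. If $\ph$ is definable, then $\mu$ is $\mathcal C^1$ with monotone derivative on some $[T,\infty)$, $T>0$, and $\mu'$ is increasing there because $\mu(t)\ge t^2$. In this case take $\omega:=0$ on $[0,T]$ and $\omega(t):=\mu(t)-\mu(T)-\mu'(T)(t-T)$ for $t\ge T$.

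Put $\theta(x):=\omega(\|x\|)$. Then $\ph+\varepsilon\theta\ge0$ outside a ball, so this l.s.c.\ function is bounded below. By the sum rule \cite[Exercise 8.8(c)]{RW}, the mapping $(x,v,\alpha)\mapsto(x,v+\varepsilon\nabla\theta(x),\alpha+\varepsilon\theta(x))$ is a homeomorphism between the two subjets. Adding the gradient inequality for $\varepsilon\theta$ to \eqref{ineq} shows that \eqref{VC} is preserved.
\end{proof}

\begin{Theorem}[convexity via connected subjets]\label{thm:positive}
Let $\ph\colon\R^n\to\oR$ be proper and l.s.c. Suppose that either $n=1$, or $n=2$ and $\ph$ is definable. Then $\ph$ is convex if and only if it satisfies \eqref{VC} and $J_\ph$ is connected.
\end{Theorem}
\begin{proof}
A convex function satisfies \eqref{VC}, and its subjet is the image of $\R^n$ under the continuous mapping $u\mapsto\gamma(u,P_\lm\ph(u))$ from \eqref{lift}.

For the converse, it suffices to prove that each function $\ph+\varepsilon\theta$ from Lemma~\ref{lem:reduce} is convex and then to let $\varepsilon\downarrow0$. So we may assume that $\ph$ is bounded below. By Proposition~\ref{prop:exhaust}(iii), it remains to show that $K_\lm=\emptyset$ for small $\lm$.

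Let $n=1$. Any two points of the connected manifold $J_\ph$ are joined by an arc. Along this arc $M_\lm$ is a continuous, locally injective real function, so it is injective. Thus $M_\lm$ is injective on $J_\ph$, and \eqref{lift} gives $K_\lm=\emptyset$.

Let $n=2$ and let $\ph$ be definable. By Proposition~\ref{prop:homotopy}, the set $\R^2\setminus K_\lm$ is connected for small $\lm$. Fix such a $\lm$ and suppose that $K_\lm\ne\emptyset$. Under stereographic projection, $\widehat K:=K_\lm\cup\{\infty\}$ is a compact, definable, nowhere dense subset of the sphere $S^2$. A triangulation makes it a finite graph with $\infty$ as a vertex.

We claim that every vertex $\bar u\ne\infty$ has degree at least two. Otherwise, near $\bar u$, the set $K_\lm$ is either $\{\bar u\}$ or a definable arc issuing from $\bar u$. Along such an arc the distance to $\bar u$ is initially strictly increasing, by the monotonicity theorem. Hence each small circle $S$ centered at $\bar u$ meets $K_\lm$ at most once. Then $S\setminus K_\lm$ is connected, contrary to Lemma~\ref{lem:local}(ii).

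It follows that $\widehat K$ has an edge and at most one vertex of degree one. A forest with an edge has two such vertices, so $\widehat K$ contains a simple closed curve. By the Jordan curve theorem, the complement of this curve in $S^2$ has two components. Both meet $S^2\setminus\widehat K=\R^2\setminus K_\lm$, because $\widehat K$ is nowhere dense. So $\R^2\setminus K_\lm$ is disconnected, a contradiction.
\end{proof}

\begin{Remark}[on the assumptions of Theorem~\ref{thm:positive}]
If $\ph$ is subdifferentially continuous, then $J_\ph$ is homeomorphic to $\gph\partial\ph$, and the theorem can be stated with the latter set. In general the function values must be kept. Indeed, the nonconvex function $\chi_{\R\setminus\{0\}}$ satisfies \eqref{VC}, and its subdifferential graph is the union of the two axes. By \cite[Theorem 2.2]{roc24}, condition \eqref{VC} can also be expressed as nonnegativity of the strict second subderivatives of $\ph$, as in the tests of \cite[Section 4]{PR}.
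\end{Remark}

The obvious way to connect the two sides of a jump is to let the jump fade out. This destroys \eqref{VC} where the jump ends.

\begin{Example}\label{ex:tip}
On $\R^2$ let $\ph(x):=2\|x\|^2-(x_1^+)^2\chi_{\{x_2\le0\}}(x)$. This function jumps only across the positive $x_1$-axis, and it has a convex germ at every $x\ne0$. For $t>0$ we have $(2t,1)\in\partial\ph(t,0)$, and hence $(0,1)\in\partial\ph(0)$. But $(0,1)\notin\widehat\partial\ph(0)$, so \eqref{ineq} fails there for every $s$.
\end{Example}

\section{Nonconvex Functions with Contractible Subjets}\label{sec:house}

The defect in Example~\ref{ex:tip} disappears if the end of the jump lies on a closed convex set where the function is lower still. In $\R^3$, three convex sets can cover the ends of each other's jumps cyclically. A fourth set serves to keep the function finite everywhere.

\begin{Theorem}[failure in dimensions three and higher]\label{thm:house}
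For every $n\ge3$ there is a nonconvex l.s.c.\ function $\ph\colon\R^n\to\R$ with the following properties:
\begin{itemize}
\item[\bf(i)] $\ph$ is the minimum of five functions, each the sum of a convex quadratic function and the indicator of a convex polyhedron. In particular, $\ph$ is semialgebraic.
\item[\bf(ii)] At every point, $\ph$ has a subgradient and is variationally $1$-convex.
\item[\bf(iii)] The subjet $J_\ph$ is contractible.
\end{itemize}
\end{Theorem}
\begin{proof}
It suffices to treat $n=3$, since for larger $n$ we can use $\ph(z)+\|y\|^2$ with $y\in\R^{n-3}$.

\medskip\noindent{\bf Step 1:} \emph{Construction.}
Identify $\R^3$ isometrically with the set of points $z=(x;t)=(x_1,x_2,x_3;t)$ such that $x_1+x_2+x_3=4$. We call the $t$-direction vertical and read the indices $i=1,2,3$ modulo $3$. Let $\Delta$ be the triangle $\{x\mid x_1,x_2,x_3\ge0\}$, and let $\Delta^\circ$ be its relative interior. Consider the points
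$$
\begin{array}{llll}
p_1=(4,0,0;0),&p_1'=(4,0,0;-1),&a_1=(3,0,1;-1),&b_1=(3,1,0;1),\\
p_2=(0,4,0;0),&p_2'=(0,4,0;-1),&a_2=(1,3,0;-1),&b_2=(0,3,1;1),\\
p_3=(0,0,4;0),&p_3'=(0,0,4;-1),&a_3=(0,1,3;-1),&b_3=(1,0,3;1),
\end{array}
$$
and define
\begin{align*}
Q&:=\Delta\times[-1,\infty),&\ell(z)&:=t+1,\\
B_i&:=\conv\{p_i,p_i',a_i,b_i,a_{i+1},b_{i+1}\}\subset Q,&\ell_i(z)&:=x_{i+1}-x_{i+2}-t,\\
D_i&:=\conv\{p_i,a_i,b_i\},&R_i&:=[a_i,b_i].
\end{align*}
Note that $D_i=\{z\mid x\in\Delta,\ x_i\ge3,\ \ell_i(z)=0\}$ and $R_i=D_i\cap\{x_i=3\}$. Let $q(z):=\kappa\|z\|^2$, with $\kappa$ so large that each $q-\ell^2-\ell_i^2$ is $1$-convex. Put
\begin{equation}\label{house}
\ph:=q-\ell^2\chi_Q-\sum_{i=1}^3\ell_i^2\chi_{B_i}.
\end{equation}
Each subtracted term is upper semicontinuous, so $\ph$ is l.s.c. It is finite, and it is discontinuous on the lateral faces of $Q$. Hence it is not convex.

We record four facts.
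\begin{itemize}
\item[\bf(F1)] We have $\ell_i\ge0\ge\ell_{i+1}$ on $B_i$, with $B_i\cap\{\ell_i=0\}=D_i$ and $B_i\cap\{\ell_{i+1}=0\}=R_{i+1}$. Hence $B_i\cap B_{i+1}=R_{i+1}\subset B_i\setminus D_i$.
\item[\bf(F2)] Near each point of $D_i\setminus R_i$, the set $B_i$ coincides with $Q\cap\{\ell_i\ge0\}$.
\item[\bf(F3)] $(\Delta\setminus\Delta^\circ)\times\{-1\}\subset B_1\cup B_2\cup B_3$.
\item[\bf(F4)] The vertical projection of $B_i$ is $S_i:=\{x\in\Delta\mid x_{i+1}\le3,\ x_{i+2}\le1\}$.
\end{itemize}
For (F1), evaluate at the six points generating $B_i$, in the order listed: $\ell_i$ takes the values $0,1,0,0,4,1$, and $\ell_{i+1}$ takes the values $-4,-3,-1,-4,0,0$. For (F2), note that $B_i$ contains the tetrahedron
$$
\conv\{p_i,p_i',a_i,b_i\}=\{x_{i+1}\ge0,\ x_{i+2}\ge0,\ \ell_i\ge0,\ x_{i+1}+x_{i+2}+\ell_i\le1\},
$$
and that the last inequality is strict on $D_i\setminus R_i$. Fact (F3) holds because $[p_i',a_{i+1}]\subset B_i$ and $[a_{i+1},p_{i+1}']\subset B_{i+1}$. Projecting the generating points gives (F4).

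By (F1), at most one term of the sum in \eqref{house} is nonzero at any point. So $\ph$ is the minimum of $q$, $q-\ell^2+\delta_Q$ and the three functions $q-\ell^2-\ell_i^2+\delta_{B_i}$. This proves {\bf(i)}.

\medskip\noindent{\bf Step 2:} \emph{Convex germs.}
Put $B:=B_1\cup B_2\cup B_3$. We claim that at each point $z$ the function $\ph$ has the convex germ $h+\delta_C$ given in the following table. The cases are exhaustive by (F1).
$$
\begin{array}{l|l|l}
\text{position of }z&h&C\\\hline
z\in B_i\setminus D_i&q-\ell^2-\ell_i^2&B_i\\
z\in D_i\setminus R_i&q-\ell^2-(\ell_i^+)^2&Q\\
z\in Q\setminus B,\ t>-1&q-\ell^2&Q\\
z\in Q\setminus B,\ t=-1&q-(\ell^+)^2&\R^3\\
z\notin Q&q&\R^3
\end{array}
$$
In the first case, $\ph=h$ on $B_i\setminus D_i$ by (F1). Off $B_i$, the function $\ph$ agrees with the l.s.c.\ function $\ph+\ell_i^2\chi_{B_i}$, whose value at $z$ exceeds $\ph(z)$. In the second and third cases, $\ph=h$ on $Q$ near $z$, where the second case uses (F2). Off $Q$ we have $\ph=q$, and $q(z)>\ph(z)$ because $\ell(z)>0$. In the fourth case $x\in\Delta^\circ$ by (F3), so $\ph=h$ near $z$. The last case is clear.

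Each $h$ is $\mathcal C^1$ and $1$-convex, because $a^2$ and $a^2-(a^+)^2$ are convex functions of $a$. Lemma~\ref{lem:germ} now gives {\bf(ii)} and the formula $\partial\ph(z)=\nabla h(z)+N_C(z)$.

\medskip\noindent{\bf Step 3:} \emph{Reduction of {\bf(iii)} to an open subset of $\R^3$.}
Near $(z,\ph(z))$, the graph $X$ of $\ph$ coincides with the graph of $h$ over $C$. Each $C$ is convex with nonempty interior. So $X$ is a topological $3$-manifold with boundary, and the gradients of two functions $h$ agree wherever both describe $X$. The vector $w(z):=\nabla h(z)$ is therefore a continuous function of $(z,\ph(z))\in X$. Moving $v\in\partial\ph(z)$ linearly to $w(z)$ is a deformation retraction of $J_\ph$ onto a copy of $X$.

By the collar theorem \cite{brown}, $X$ is homotopy equivalent to its manifold interior. The latter is homeomorphic to the set $O$ of points $z$ with $z\in\inte C$. The table gives
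$$
O=W\cup(\R^3\setminus Q)\cup\bigcup_{i=1}^3(\inte B_i\cup\ri D_i),\quad\text{where }\;W:=(\Delta^\circ\times\R)\setminus B.
$$
The open set $\R^3\setminus Q$ is contractible, since it can be pushed down into $\{t\le-2\}$. It meets $W$ in the convex set $\Delta^\circ\times(-\infty,-1)$.

Next, the convex set $L_i:=\{x\in\Delta^\circ,\ x_i>3,\ \ell_i<0\}$ lies in $W\cap Q$ by (F1) and (F4). The set $V_i:=\inte B_i\cup\ri D_i\cup L_i$ is open by (F2), is star-shaped about any point of $\ri D_i$, and meets $W$ in $L_i$. Thus $O$ is the union of $W$ and four pairwise disjoint contractible open sets, each meeting $W$ in a contractible set. Hence $O$ is homotopy equivalent to $W$.

\medskip\noindent{\bf Step 4:} \emph{The set $W$ is contractible.}
Say that $z$ is \emph{above} (\emph{below}) $B_i$ if the closed upward (downward) vertical ray from $z$ misses $B_i$. These are open conditions, and both hold exactly when $x\notin S_i$. Consider the five open sets
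\begin{align*}
U_+&:=\{z\in W\mid z\text{ is above }B_1,B_2,B_3\},\\
U_-&:=\{z\in W\mid z\text{ is below }B_1,B_2,B_3\},\\
G_i&:=\{z\in W\mid1<x_i<3,\ z\text{ is above }B_i\text{ and below }B_{i-1}\}.
\end{align*}

We first check that they cover $W$. Let $z\in W\setminus(U_+\cup U_-)$. Both vertical rays from $z$ meet $B$, and by convexity no $B_j$ meets both. So, for some $i$, one ray meets $B_{i-1}$ and the other meets $B_i$. Now $\ell_i$ is strictly decreasing in $t$, nonnegative on $B_i$, and nonpositive on $B_{i-1}$. Hence it is the downward ray that meets $B_i$, so $z$ is above $B_i$ and below $B_{i-1}$. From $x\in S_{i-1}\cap S_i$ we get $2\le x_i\le3$. If $x_i=3$, then the vertical line through $z$ would meet $R_i=B_{i-1}\cap B_i$, which is impossible. Thus $z\in G_i$.

Every intersection of these five sets meets each vertical line in an interval, possibly empty. We compute the projections of the intersections.
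\begin{itemize}
\item The sets $U_\pm$ project onto $\Delta^\circ$.
\item The set $G_i$ projects onto $\Delta^\circ\cap\{1<x_i<3\}$. Indeed, by (F1) and (F4), it contains the point with $\ell_i=0$ over each such $x$.
\item By (F4), $G_i\cap U_+$ projects onto $\Delta^\circ\cap\{x_i>1,\ x_{i+1}>1\}$, and $G_i\cap U_-$ projects onto $\Delta^\circ\cap\{x_i>1,\ x_{i+2}>1\}$.
\item By (F4), $U_+\cap U_-$ and $G_i\cap G_{i+1}$ equal $\{x_1,x_2,x_3>1\}\times\R$. This nonempty set lies in all five sets, so it equals every remaining intersection.
\end{itemize}
Each intersection is thus an open set with interval fibers over a nonempty convex open base. It has a continuous section, obtained from a partition of unity, and it deformation retracts onto that section. So all the intersections are contractible. By the nerve theorem \cite[Corollary 4G.3]{hatcher}, $W$ is homotopy equivalent to the nerve of the cover, which is a simplex. This proves {\bf(iii)}.
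\end{proof}

\begin{Remark}[continuation of local minimizers]
For the function \eqref{house}, every stationary point of every tilted function $\ph-\la v,\cdot\ra$ is a strict local minimizer, by \eqref{ineq} with $s=1$. Take $z$ on a lateral face of $Q$ with $t>1$, and let $\nu$ be an outer normal to that face. The point $z':=z-\kappa^{-1}\ell(z)\nabla\ell+\nu$ lies outside $Q$, and $\nabla\ph(z')\in\partial\ph(z)$. Joining the two corresponding points of $J_\ph$ gives a closed loop of tilt vectors along which a strict local minimizer and its value vary continuously, and the minimizer returns as a different one.
\end{Remark}

\section{Nondefinable Functions in the Plane}\label{sec:wild}

By Theorem~\ref{thm:positive}, no finite piecewise polynomial construction of this kind exists in the plane. We now give an infinite one. Each step opens a passage through a jump and creates finitely many new components, which the next step opens in turn. The new pieces become steeper and steeper, so there are no subgradients where they accumulate. Nonconvex functions that are locally convex off a small planar set are studied in \cite{PRm}; here we must also control all subgradients on the exceptional set.

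\medskip
A \emph{wedge} is a translate of a closed convex pointed cone in $\R^2$ with nonempty interior. A point $c$ is a \emph{corner} of $\psi$ if there are a wedge $V$ with apex $c$ and an affine function $b$ with $b(c)<0$ such that $\psi=b\chi_V$ near $c$. In this case $\partial\psi(c)=\nabla b+N_V(c)$.

We call a convex germ \emph{simple} if it has the form $h+\delta_C$, where $h$ is finite and convex and $C$ is closed and convex with nonempty interior. Write $O(\psi)$ for the set of continuity points of $\psi$. A point at which $\psi$ has a simple germ belongs to $O(\psi)$ exactly when it lies in $\inte C$, and then $\psi=h$ nearby.

\begin{Lemma}[opening a corner]\label{lem:corner}
Let $c$ be a corner of $\psi$, with $\psi=b\chi_V$ on a neighborhood of a closed disc $D$ centered at $c$. Suppose that $b(D)\subset[-3,\sigma)$, where $\sigma<\tau\le-5/2$, and that all vectors in $\partial\psi(c)$ have norm at least $k\ge0$. Then there is a function $\widetilde\psi$, equal to $\psi$ outside a compact subset of $\inte D$, with the following properties:
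\begin{itemize}
\item[\bf(i)] $\min_Db\le\widetilde\psi\le4$ on $D$, and $\widetilde\psi$ has a simple convex germ at every point of $D$.
\item[\bf(ii)] If $z\in D$ and $\widetilde\psi(z)\ne0$, then all vectors in $\partial\widetilde\psi(z)$ have norm at least $k$.
\item[\bf(iii)] $\widetilde\psi$ has corners $c_1,\dots,c_7\in\inte D$ at which its values lie in $(\sigma,\tau)$ and its subgradients have norm at least $k+1$.
\item[\bf(iv)] The two arcs of $\bd D\setminus\bd V$ are joined by a path in $O(\widetilde\psi)\cap D$, and the set $(O(\widetilde\psi)\cap D)\cup\{c_1,\dots,c_7\}$ is path connected.
\end{itemize}
\end{Lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.62,>=stealth]
\fill[gray!12] (-1,-2)--(-1,4)--(3,0)--(1,0)--(0,2)--(1,-2)--cycle;
\fill[gray!35] (-4,-5)--(0,-1)--(4,-5)--cycle;
\draw (-4,-5)--(-1,-2) (1,-2)--(4,-5);
\draw[very thick,->] (-3,-4)--(-1,4);
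\draw[very thick,->] (-1,4)--(-1,-2);
\draw[very thick,->] (-1,4)--(3,0);
\draw[very thick,->] (3,-4)--(0,2);
\draw[very thick,->] (0,2)--(1,-2);
\draw[dashed] (1,0)--(3,0);
\draw[thick,dotted] (0,-3)--(0,-1)--(-0.5,2)--(0,2.5)--(2,0)--(4,-2);
\node[left] at (-3,-4) {$A_1$};
\node[above] at (-1,4) {$A_2$};
\node[below] at (-0.8,-2.05) {$A_3$};
\node[right] at (3,0) {$A_4$};
\node[right] at (3,-4) {$A_5$};
\node[below] at (0.8,-2.05) {$A_7$};
\draw[very thin] (0,2)--(1.4,2.9) node[right] {$A_6$};
\draw[very thin] (1,0)--(2.8,1.4) node[right] {$A_8$};
\node at (0,-4.1) {$V$};
\node at (-0.6,-0.4) {$P$};
\end{tikzpicture}
\caption{The construction in Lemma~\ref{lem:corner}. The arrows are the long diagonals of the five rhombi. The dotted path leaves $V$ without crossing a jump.}\label{fig}
\end{figure}

\begin{proof}
Choose affine coordinates $(\xi,\eta)$ in which $V=\{\eta\le-1-|\xi|\}$, so that $c=(0,-1)$. Put
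$$
\begin{array}{llll}
A_1=(-3,-4),&A_2=(-1,4),&A_3=(-1,-2),&A_4=(3,0),\\
A_5=(3,-4),&A_6=(0,2),&A_7=(1,-2),&A_8=(1,0);
\end{array}
$$
see Figure~\ref{fig}. Let $P$ be the closed nonconvex hexagon $A_3A_2A_4A_8A_6A_7$. Let $F_1,\dots,F_5$ be thin closed rhombi whose long diagonals are, in this order, the oriented segments
$$
A_1A_2,\qquad A_2A_3,\qquad A_2A_4,\qquad A_5A_6,\qquad A_6A_7.
$$
For sufficiently thin rhombi, two of them meet only at a common endpoint of their long diagonals, and their union meets $V$ only at $A_1,A_3,A_5,A_7$. Since $A_8\in[A_5,A_6]$, the rhombi cover all sides of $P$ except $[A_7,A_3]$ and $[A_4,A_8]$.

Choose affine functions $m_j$ of $(\xi,\eta)$ such that $m_j$ attains its minimum over $F_j$ only at the initial point of the long diagonal, and such that $m_1(F_1),\dots,m_5(F_5)$ are disjoint subintervals of $(\sigma,\tau)$ in increasing order.

Now shrink the coordinate system by a homothety with center $c$ and a small ratio $r$. This preserves $V$, places $P$ and the rhombi in $\inte D$, and multiplies $\nabla\eta$ and $\nabla m_j$ by $1/r$. On $D$ define
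$$
\psi_0:=\begin{cases}\max\{b,\eta\}&\text{on }V,\\ \eta&\text{on }P\setminus V,\\0&\text{elsewhere},\end{cases}
\qquad\widetilde\psi:=\min\{\psi_0,\ m_1+\delta_{F_1},\dots,m_5+\delta_{F_5}\},
$$
and put $\widetilde\psi:=\psi$ off $D$. The change is confined to $P$, the rhombi and $V\cap\{\eta\ge-3\}$. The bounds in {\bf(i)} are clear. The germ at $z\in D$ is found in three cases.
\begin{itemize}
\item[(a)] Let $z\in F_j$ be different from the initial point of $F_j$. Near $z$ we have $\psi_0>-9/4>\tau$, and any other rhombus through $z$ has a larger index. So the germ is $m_j+\delta_{F_j}$.
\item[(b)] Let $z\in V$ with $\eta(z)<-2$. Nearby points off $V$ have value $0$, unless $z$ is $A_1$ or $A_5$. In those two cases they have values above $\sigma>b(z)=\widetilde\psi(z)$. So the germ is $\max\{b,\eta\}+\delta_V$.
\item[(c)] Any other $z$ lies in no rhombus. Near $z$, the function $\widetilde\psi$ equals $\eta$ if $z\in\inte P\cup(A_3,A_7)$, equals $\eta^+$ if $z\in(A_8,A_4)$, and vanishes otherwise.
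\end{itemize}
This proves {\bf(i)}.

In case (a), the subdifferential $\nabla m_j+N_{F_j}(z)$ does not contain $0$, because $z$ does not minimize $m_j$ over $F_j$. Only finitely many such closed sets occur, and they scale by $1/r$. For small $r$, all their elements therefore have norm at least $k+1$.

In cases (b) and (c), if $\widetilde\psi(z)\ne0$, then the subgradients lie in $[\nabla b,\nabla\eta]+N_V(c)$. For {\bf(ii)} we may assume that $k>0$. By separation there is a unit vector $e$ with $\la e,\cdot\ra\ge k$ on $\nabla b+N_V(c)$. Then $\la e,\nabla b\ra\ge k$, and $\la e,\cdot\ra\ge0$ on $N_V(c)$. Since $\nabla\eta\in\inte N_V(c)$, the number $\la e,\nabla\eta\ra$ is positive, and it exceeds $k$ for small $r$. This proves {\bf(ii)}.

Let $c_1,\dots,c_7$ be those endpoints of the short diagonals that lie outside $P$. There are two on each of $F_1$ and $F_4$, and one on each of $F_2,F_3,F_5$. They are corners of $\widetilde\psi$ and satisfy {\bf(iii)}.

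By (a)--(c), the set $O(\widetilde\psi)\cap D$ is obtained from $D$ by deleting the boundaries of the rhombi and $\bd V\cap\{\eta\le-2\}$. It has eight path components. Five are the interiors of the rhombi. Two more, $T_-$ and $T_+$, are the open triangles $A_1A_2A_3$ and $A_5A_6A_7$ with the rhombi removed. The last one, $T_0$, contains both arcs of $\bd D\setminus\bd V$, as the path
$$
(0,-3)\to(0,-1)\to(-\tfrac12,2)\to(0,\tfrac52)\to(2,0)\to(4,-2)
$$
shows. The seven corners join $\inte F_1$ to $T_0$ and $T_-$, $\inte F_4$ to $T_0$ and $T_+$, $\inte F_2$ to $T_-$, $\inte F_3$ to $T_0$, and $\inte F_5$ to $T_+$. This proves {\bf(iv)}.
\end{proof}

\begin{Theorem}[failure in the plane without definability]\label{thm:wild}
There is a bounded, nonconvex, l.s.c.\ function $\ph\colon\R^2\to\R$ that is variationally convex at $x$ for $v$ whenever $v\in\partial\ph(x)$, and whose subjet is connected.
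\end{Theorem}
\begin{proof}
{\bf Step 1:} \emph{Construction.}
Put $t_k:=-\frac52-2^{-k-1}$ for $k\ge0$. We construct functions $\ph_k$ and finite families of disjoint closed discs, which we call the discs of generation $k$. Each such disc $D$ will have radius at most $4^{-k}$, and its center $c$ will be a corner of $\ph_k$. Moreover, we will have $\ph_k=b\chi_V$ near $D$, with $b(D)\subset[t_k,t_{k+1})$, and all vectors in $\partial\ph_k(c)$ will have norm at least $k$.

Let $\ph_0:=-3\chi_T$ for a closed triangle $T$, and take one small disc centered at a vertex of $T$. Given $\ph_k$, obtain $\ph_{k+1}$ by applying Lemma~\ref{lem:corner}, with $\sigma=t_{k+1}$ and $\tau=t_{k+2}$, in each disc $D$ of generation $k$. Fix a path $\Lambda_D$ in $O(\ph_{k+1})\cap D$ joining the two arcs of $\bd D\setminus\bd V$. Around the seven new corners choose discs of generation $k+1$ that lie in $\inte D$, miss $\Lambda_D$, and are small enough to have the required properties.

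Let $Z_k$ be the union of the discs of generation $k$, and let $Z:=\bigcap_kZ_k$. Define $\ph:=\ph_k$ on $\R^2\setminus Z_k$ and $\ph:=-5/2$ on $Z$. This definition is consistent. The function $\ph$ is nonconstant and takes values in $[-3,4]$, so it is not convex.

\medskip\noindent{\bf Step 2:} \emph{Subgradients.}
Off $Z$, the function $\ph$ has simple convex germs. For every $k$ we have $\ph\ge t_k$ on the neighborhood $Z_k$ of $Z$. Hence $\ph$ is l.s.c. By Lemma~\ref{lem:germ}, the assertion on variational convexity follows once we show that $\partial\ph(p)=\emptyset$ for $p\in Z$.

The boundary of the disc of generation $k$ containing $p$ has a point $y_k$ with $\ph(y_k)<t_{k+1}$. Then
$$
\frac{\ph(y_k)-\ph(p)}{\|y_k-p\|}\le-\frac{2^{-k-2}}{2\cdot4^{-k}}\to-\infty,
$$
so $\widehat\partial\ph$ is empty on $Z$. Now suppose that $z_j\to p$, $\ph(z_j)\to-5/2$ and $v_j\in\widehat\partial\ph(z_j)$. Then $z_j\notin Z$, so for large $j$ we have $z_j\in Z_{k_j}\setminus Z_{k_j+1}$ with $k_j\to\infty$, and $\ph(z_j)\ne0$. Since $\ph=\ph_{k_j+1}$ near $z_j$, Lemma~\ref{lem:corner}(ii) gives $\|v_j\|\ge k_j\to\infty$. Hence $\partial\ph(p)=\emptyset$.

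\medskip\noindent{\bf Step 3:} \emph{The open set $O:=O(\ph)\setminus Z$ is connected.}
We first show by induction that $Y_k:=O(\ph_k)\cup\inte Z_k$ is path connected. This is clear for $k=0$. The sets $Y_k$ and $Y_{k+1}$ agree outside $\inte Z_k$. For each disc $D$ of generation $k$, both meet $\bd D$ exactly in its two arcs, and $Y_{k+1}\cap D$ is path connected by Lemma~\ref{lem:corner}(iv). So a path in $Y_k$ with endpoints outside $\inte Z_k$ can be rerouted through $Y_{k+1}\cap D$ between its first and last visits to each $D$. This completes the induction.

Given two points of $O$, choose $k$ such that neither lies in $Z_k$, and join them in $Y_k$. Reroute this path in the same way, now along the two arcs and the path $\Lambda_D$ of each disc $D$ of generation $k$. These avoid $Z_{k+1}$ and lie in $O(\ph_{k+1})$, so the new path lies in $O$.

\medskip\noindent{\bf Step 4:} \emph{The subjet is connected.}
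The function $\ph$ is finite and locally convex on $O$. Hence the part $J'$ of $J_\ph$ over $O$ projects onto $O$ by a proper mapping with convex fibers, and so $J'$ is connected. Let $z\notin Z$, with simple germ $h+\delta_C$. The points of $\inte C$ near $z$ lie in $O$, and $\ph=h$ around them. Their subgradients are bounded and cluster in $\partial h(z)\subset\partial\ph(z)$. Thus the convex fiber of $J_\ph$ over $z$ meets the closure of $J'$. Since $J_\ph$ has no points over $Z$, it is connected.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For closed sets, a nonnegative variational modulus of convexity and connectedness give convexity in every dimension \cite{PR}. We have shown that the corresponding statement for l.s.c.\ functions on $\R^n$ holds exactly when $n=1$, and that for definable l.s.c.\ functions it holds exactly when $n\le2$. From dimension three on, the regularity assumptions of \cite{PR} cannot be exchanged for any assumption on the homotopy type of the subjet.

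\medskip
We leave two questions open. The function in Theorem~\ref{thm:wild} has no subgradients on a Cantor set. Can definability in Theorem~\ref{thm:positive} be replaced by the condition $\dom\partial\ph=\dom\ph$? The function in Theorem~\ref{thm:house} is piecewise quadratic. Is there a counterexample with finitely many affine pieces on polyhedra?

\begin{thebibliography}{99}\small

\bibitem{bing} Bing, R.H.: Some aspects of the topology of 3-manifolds related to the Poincar\'e conjecture. In: Lectures on Modern Mathematics, Vol.~II, pp.~93--128. Wiley, New York (1964)

\bibitem{BK} Bjorndahl, C., Karshon, Y.: Revisiting Tietze--Nakajima: local and global convexity for maps. Canad. J. Math. 62, 975--993 (2010)

\bibitem{brown} Brown, M.: Locally flat imbeddings of topological manifolds. Ann. of Math. 75, 331--341 (1962)

\bibitem{DT} Dao, M.N., Tam, M.K.: Union averaged operators with applications to proximal algorithms for min-convex functions. arXiv:1807.05810 (2018)

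\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: The dimension of semialgebraic subdifferential graphs. Nonlinear Anal. 75, 1231--1245 (2012)

\bibitem{hatcher} Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)

\bibitem{KKMM} Khanh, P.D., Khoa, V.V.H., Mart\'inez-Legaz, J.E., Mordukhovich, B.S.: Relationships between global and local monotonicity of operators. J. Convex Anal. 32 (2025); arXiv:2403.20227

\bibitem{nakajima} Nakajima, S.: \"Uber konvexe Kurven und Fl\"achen. T\^ohoku Math. J. 29, 227--230 (1928)

\bibitem{phat} Phat, V.T.: New characterizations of nonsmooth convex functions via generalized derivatives. arXiv:2603.24951 (2026)

\bibitem{PR} Phat, V.T., Rockafellar, R.T.: Convexity characterizations of functions and sets via variational modulus of convexity. arXiv:2611.39392 (2026)

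\bibitem{PRm} Pokorn\'y, D., Rmoutil, M.: On removable sets for convex functions. J. Math. Anal. Appl. 415, 803--815 (2014)

\bibitem{PoR} Poliquin, R.A., Rockafellar, R.T.: Prox-regular functions in variational analysis. Trans. Amer. Math. Soc. 348, 1805--1838 (1996)

\bibitem{r19} Rockafellar, R.T.: Variational convexity and the local monotonicity of subgradient mappings. Vietnam J. Math. 47, 547--561 (2019)

\bibitem{varprox} Rockafellar, R.T.: Variational convexity and prox-regularity. J. Convex Anal. 33, 1049--1060 (2026)

\bibitem{roc24} Rockafellar, R.T.: Derivative tests for prox-regularity and the modulus of convexity. J. Convex Anal. 33, 242--266 (2026)

\bibitem{RW} Rockafellar, R.T., Wets, R.J-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{tietze} Tietze, H.: \"Uber Konvexheit im kleinen und im gro\ss en und \"uber gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. Math. Z. 28, 697--707 (1928)

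\end{thebibliography}
\end{document}
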